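\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\cI}{\mathcal I}
\newcommand{\cO}{\mathcal O}
\newcommand{\cP}{\mathcal P}
\newcommand{\cS}{\mathcal S}
\newcommand{\cN}{\mathcal N}
\newcommand{\cK}{\mathcal K}
\newcommand{\cL}{\mathcal L}
\newcommand{\obj}{\mathsf C}
\newcommand{\skel}{\operatorname{skel}}
\newcommand{\val}{\operatorname{val}}

\title{The Computational Power of Asynchronous Resolution}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the logic of resolving asynchronous distributed knowledge, by Balbiani, van Ditmarsch and Lerouvillois, a group of agents shares all it knows in one atomic step, a \emph{resolution}, which the other agents do not notice. The logic was proposed with distributed computing in mind. We study what can be computed in its semantics when agents may crash. Let $n$ agents, of which at most $t<n$ crash, follow a deterministic protocol. Resolutions involve groups of at most $k\geq 2$ agents and are scheduled by an adversary, who must let every such group of non-crashing agents resolve infinitely often. For $n>2t$ we prove that a colourless task is solvable if and only if it is solvable in read/write shared memory with $\lfloor t/(2k-1)\rfloor$ crashes. In particular, for $n>2t$, $\ell$-set agreement is solvable exactly when $t<(2k-1)\ell$. Consensus is solvable exactly when $n>2t$ and $t\leq 2k-2$. So pairwise calls can tolerate two crashes but never three, whereas asynchronous messages tolerate none. The impossibility half holds for all $n>t$ and rests on a connectivity theorem for complexes of histories. For consensus by pairwise calls we also give the exact answer on every network.
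\end{abstract}

\section{Introduction}

Anne ($a$), Bill ($b$) and Cath ($c$) each have a favourite restaurant, and they have to settle on one of these. They have no clock, and one of them may drop out at any moment without telling the others. If they send each other messages that take arbitrarily long to arrive, no deterministic protocol will do: this is the theorem of Fischer, Lynch and Paterson \cite{FLP}. Suppose that they use the telephone instead. In a call, two of them tell each other everything they know, and the third is unaware of it. They do not control the order of the calls, but any two who stay will talk sooner or later. Now the problem is easy. Any two calls have a caller in common, so whoever has been in a call knows which call was the very first. She picks the restaurant of the alphabetically first participant in that call. A call therefore achieves something that no number of messages can achieve. When Dave ($d$) joins them the argument breaks down, because $ab$ and $cd$ may both look like the first call. Was it an accident of having three agents? We will see that five agents can agree even if two of them may drop out, and that no number of agents can agree if three may drop out.

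A call is a resolution of two agents in the sense of Balbiani, van Ditmarsch and Lerouvillois \cite{BDL}. Our main result is that resolutions of up to $k\geq 2$ agents divide the number of crashes by exactly $2k-1$. If scheduling is fair and a majority of the agents survives, then the colourless tasks that are deterministically solvable with $t$ crashes are those solvable in read/write memory with $\lfloor t/(2k-1)\rfloor$ crashes. We first place this result among earlier work.

\medskip\noindent{\bf Resolution.}
{\AA}gotnes and W\'ang \cite{AW} introduced resolution as the update in which the members of a group intersect their indistinguishability relations. In \cite{BDL} it is made asynchronous by means of a history-based semantics, and the resulting logic is axiomatized. Its authors name the modelling of distributed computing as the main benefit of asynchrony, but do not consider faults or tasks. Task solvability has been related to dynamic epistemic logic for other forms of communication \cite{GLR,CDRV}. What sets resolution apart from message passing is that it creates common knowledge within the group, which asynchronous messages cannot do \cite{HM}. Our result measures what this local common knowledge is worth.

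\medskip\noindent{\bf Asynchronous computability.}
In $\ell$-set agreement the agents must decide on at most $\ell$ of their inputs; consensus is the case $\ell=1$. In read/write memory with $t$ crashes it is solvable if and only if $t<\ell$ \cite{BG,HS,SZ}. These are examples of colourless tasks, whose solvability in read/write memory has a topological characterization \cite{HKR}. Imbs and Raynal \cite{IR} proved that, for colourless tasks, adding shared objects of consensus number $x$ turns $t$ crashes into $\lfloor t/x\rfloor$ crashes. Our theorem has the same form, with $x=2k-1$. The models are different: a shared object answers a process regardless of who has crashed, whereas a resolution needs all its participants and cannot be invoked by any of them.

\medskip\noindent{\bf Atomic steps with several parties.}
Dolev, Dwork and Stockmeyer \cite{DDS} determined how many crashes consensus can tolerate under various assumptions on synchrony and on atomic broadcast and multicast. Herlihy \cite{H} showed that atomic assignment to $m\geq 2$ registers solves wait-free consensus for exactly $2m-2$ processes. Our consensus threshold is the same number, although it counts crashes, and there is no memory that outlives its owner. Population protocols \cite{AADFP} use passively scheduled pairwise exchanges, and their crash tolerance has been studied for outputs that only have to stabilize \cite{DFGR}; our decisions are irrevocable. Borrill \cite{Bor} argues that symmetric exchanges avoid the impossibility of \cite{FLP} in a setting with time bounds. We assume no time bounds. We are not aware of an earlier characterization of consensus or set agreement for the present model.

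\medskip\noindent{\bf Hypergraph matchings.}
The constant $2k-1$ is that of Haxell's condition for choosing disjoint representatives from families of $k$-sets \cite{Hax}. Topological proofs of such conditions go back to Aharoni and Haxell \cite{AH}. Our impossibility proof combines an induction in the manner of Meshulam \cite{Mesh} with the construction of a fair, forever undecided run in the manner of \cite{FLP}.

\medskip\noindent{\bf Overview of content.}
Section~\ref{sec.radk} recalls the semantics of \cite{BDL}. Section~\ref{sec.tasks} adds crashes and tasks and states the main theorem. Its two directions are proved in Sections~\ref{sec.imp} and~\ref{sec.pos}. Section~\ref{sec.var} treats networks and a weaker scheduling assumption. Section~\ref{sec.further} lists what remains open.

\section{Resolving asynchronous distributed knowledge}\label{sec.radk}

We only need the semantic side of \cite{BDL}. Let $A$ be a set of $n$ agents, and let $W$ be a set of worlds with an equivalence relation $\sim_a$ for each $a\in A$. A \emph{history} $\vec G$ is a finite sequence of subsets of $A$, called resolutions, and $\epsilon$ is the empty history. The relation $\sim_a^\epsilon$ is $\sim_a$. The relation $\sim_a^{\vec G.B}$ is $\bigcap_{b\in B}\sim_b^{\vec G}$ if $a\in B$, and $\sim_a^{\vec G}$ otherwise. The relations $\approx_a$ are the least equivalence relations on histories such that
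\begin{itemize}
\item $\vec G.B\approx_a\vec G$ if $a\notin B$;
\item $\vec G.B\approx_a\vec H.B$ if $a\in B$ and $\vec G\approx_b\vec H$ for all $b\in B$.
\end{itemize}
Agent $a$ \emph{cannot distinguish} $(w,\vec G)$ from $(w',\vec H)$ if $\vec G\approx_a\vec H$ and $w\sim_a^{\vec G}w'$. She knows what is true at all pairs that she cannot distinguish from the actual one.

In this paper a world is a function $w$ assigning an input value to each agent, and $w\sim_a w'$ iff $w(a)=w'(a)$. The \emph{local state} of $a$ is defined by $\lambda_a(w,\epsilon):=w(a)$ and
\[
\lambda_a(w,\vec G.B):=\begin{cases}\bigl(B,(\lambda_b(w,\vec G))_{b\in B}\bigr)&\text{if }a\in B,\\ \lambda_a(w,\vec G)&\text{otherwise.}\end{cases}
\]

\begin{lemma}\label{lem.state}
Agent $a$ cannot distinguish $(w,\vec G)$ from $(w',\vec H)$ iff $\lambda_a(w,\vec G)=\lambda_a(w',\vec H)$.
\end{lemma}
\begin{proof}
We use induction on the sum of the lengths of $\vec G$ and $\vec H$. Deleting a final resolution without $a$ affects neither side. So assume that each history is empty or ends in a resolution with $a$. By the decomposition lemmas for $\approx_a$ in \cite[Section 3]{BDL}, both sides are false unless the two histories are empty or end in the same $B$. In the first case both sides say that $w(a)=w'(a)$. In the second case each side is equivalent to the same statement for all $b\in B$ and the histories without their final $B$.
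\end{proof}

\section{Solving tasks by asynchronous resolution}\label{sec.tasks}

Fix $k\geq2$ and $0\leq t<n$. From now on a \emph{group} is a nonempty set of at most $k$ agents, and only groups resolve.

\begin{definition}[Runs]
A \emph{run} is an infinite sequence of groups. An agent is \emph{live} in it if she occurs infinitely often; otherwise she \emph{crashes}. A run is \emph{$t$-admissible} if at most $t$ agents crash and every group of live agents occurs infinitely often.
\end{definition}

Every finite sequence of groups extends to an admissible run without crashes. Admissibility therefore gives the agents no extra knowledge, and no agent ever knows that another has crashed.

A \emph{protocol} gives each agent $a$ a partial function $\delta_a$ from local states to output values. She \emph{decides} the value of $\delta_a$ at the first of her local states where it is defined. A local state contains all earlier ones, so by Lemma~\ref{lem.state} protocols are just the ways of assigning irrevocable decisions such that each agent knows what she has decided.

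For a simplicial complex $\cK$, we write $|\cK|$ for its geometric realization and $\skel^s\cK$ for its subcomplex of simplices with at most $s+1$ vertices.

\begin{definition}[Tasks]
A \emph{colourless task} $(\cI,\cO,\Delta)$ consists of finite simplicial complexes $\cI$ and $\cO$, whose vertices are the input and output values, and of a subcomplex $\Delta(\sigma)\subseteq\cO$ for each nonempty $\sigma\in\cI$, such that $\tau\subseteq\sigma$ implies $\Delta(\tau)\subseteq\Delta(\sigma)$. A protocol \emph{solves it with $t$ crashes} if, for every world $w$ with $w(A)\in\cI$ and every $t$-admissible run, all live agents decide and the set of decided values is a simplex of $\Delta(w(A))$.
\end{definition}

As every history can be continued without crashes, the condition on decided values then holds after every history in which somebody has decided. For the same reason it does not matter whether decisions of crashing agents are counted. In \emph{$\ell$-set agreement}, $\cI$ is a full simplex on more than $\ell$ values and $\Delta(\sigma)$ consists of the subsets of $\sigma$ with at most $\ell$ elements. \emph{Consensus} is $1$-set agreement.

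\begin{example}\label{ex.race}
Let $X$ and $Y$ be groups. If they are disjoint, nobody distinguishes $\vec G.X.Y$ from $\vec G.Y.X$, so no decision can depend on their order. If they intersect, the order can be observed. But then $|X\cup Y|\leq 2k-1$, and nobody outside $X\cup Y$ distinguishes $\vec G.X$ from $\vec G.Y.X$. So $2k-1$ crashes erase the outcome of one race between resolutions.
\end{example}

A continuous map $f:|\skel^s\cI|\to|\cO|$ is \emph{carried by $\Delta$} if $f(|\sigma|)\subseteq|\Delta(\sigma)|$ for all nonempty $\sigma\in\skel^s\cI$. Such a map exists if and only if $n>s$ processes can solve the task in read/write memory with $s$ crashes \cite[Chapter 5]{HKR}. We use this fact only to interpret our result.

\begin{theorem}\label{thm.main}
Let $k\geq 2$, $n>2t$ and $s=\lfloor t/(2k-1)\rfloor$. A colourless task $(\cI,\cO,\Delta)$ is solvable with $t$ crashes by resolutions of at most $k$ agents if, and only if, there is a continuous map $|\skel^s\cI|\to|\cO|$ carried by $\Delta$.
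\end{theorem}

The two directions are Theorems~\ref{thm.nec} and~\ref{thm.suf} below.

\begin{corollary}\label{cor.agree}
Let $k\geq2$. If $n>2t$, then $\ell$-set agreement is solvable with $t$ crashes iff $t<(2k-1)\ell$. For arbitrary $n>t$, consensus is solvable with $t$ crashes iff $n>2t$ and $t\leq2k-2$.
\end{corollary}
\begin{proof}
If $s<\ell$, the inclusion map is carried by $\Delta$. If $s\geq\ell$, a carried map would send an $\ell$-dimensional simplex into its boundary and each proper face into itself, which Sperner's lemma excludes.

It remains to exclude consensus for $n\leq2t$. Take disjoint sets $L_0,L_1$ of $n-t$ agents. If all inputs are $i$, some history of groups within $L_i$ makes a member of $L_i$ decide $i$. Give input $0$ to $L_0$ and $1$ to all others, and concatenate the two histories. Both values are then decided.
\end{proof}

\section{Impossibility}\label{sec.imp}

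In this section we assume only that $n>t$, and we fix a protocol that solves $(\cI,\cO,\Delta)$ with $t$ crashes. We show that the histories in which somebody has decided form a highly connected complex.

\medskip\noindent{\bf Connectivity.}
A complex is \emph{$c$-connected} if it is nonempty and every continuous map into it from a sphere of dimension $0,\dots,c$ extends to the ball. So $(-1)$-connected means nonempty. By convention every complex, including the empty one, is $c$-connected for $c\leq-2$. The following is standard, see \cite[Section 10]{Bj}.

\begin{lemma}\label{lem.glue}
Let $\cK_1,\dots,\cK_r$, with $r\geq1$, be subcomplexes of a complex. If every intersection of $j$ of them is $(c-j+1)$-connected, for $1\leq j\leq r$, then their union is $c$-connected.
\end{lemma}
\begin{proof}
For $r=2$ this is immediate if $c\leq 0$, and otherwise follows from the theorems of van Kampen, Mayer--Vietoris and Hurewicz. For larger $r$, induction shows that $\bigcup_{i<r}\cK_i$ is $c$-connected and that its intersection $\bigcup_{i<r}(\cK_i\cap\cK_r)$ with $\cK_r$ is $(c-1)$-connected.
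\end{proof}

\noindent{\bf Traces.}
A \emph{letter} is a pair $(B,v)$ of a group $B$, its \emph{location}, and an input value $v$. Letters with disjoint locations commute, and a \emph{trace} is a word up to such commutations. Its \emph{events} are the occurrences of letters, each named as `the $i$th occurrence of this letter'. They are partially ordered by the transitive closure of `occurs earlier and has an intersecting location'. In particular, events with intersecting locations are comparable. We write $u\leq z$ if $z=uu'$ for some trace $u'$. We use the following standard facts \cite{DR}. Concatenation is cancellative. The traces $u\leq z$ correspond to the downward closed sets of events of $z$, with $\leq$ corresponding to inclusion. Finitely many traces with a common upper bound $z$ have a least upper bound, their \emph{join}, given by the union of these sets.

A trace determines a history, up to commutation, by erasing the values. It also gives an input to each agent occurring in it, namely the value of the first letter in whose location she lies. Together these determine the local states of the occurring agents. Call a trace \emph{decided} if some agent occurring in it has decided. Extensions of decided traces are decided.

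Fix a nonempty $\sigma\in\cI$. For $U\subseteq A$, let $T_U$ be the set of traces whose letters have their value in $\sigma$ and their location within $U$.

\begin{definition}
For $h\in T_A$ and $U\subseteq A$, the vertices of the complex $\cP(h,U)$ are the $u\in T_U$ such that $hu$ is decided. A finite set of vertices is a simplex if it has a common upper bound. For $g\in T_U$ and $U'\subseteq U$, the subcomplex $\cS(g,U')$ of $\cP(h,U)$ consists of the simplices having an upper bound $gz$ with $z\in T_{U'}$.
\end{definition}

\begin{lemma}\label{lem.star}
$\cS(g,U')$ is homotopy equivalent to $\cP(hg,U')$.
\end{lemma}
\begin{proof}
The map $z\mapsto gz$ identifies $\cP(hg,U')$ with the subcomplex of $\cS(g,U')$ spanned by the vertices above $g$. Send each vertex $u$ of $\cS(g,U')$ to its join $u\vee g$ with $g$. This is a vertex of that subcomplex, and it equals $u$ if $u\geq g$. If a simplex $\tau$ has upper bound $gz$, so has $\tau\cup\{u\vee g\mid u\in\tau\}$. The map is therefore a simplicial retraction, homotopic to the identity along straight lines.
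\end{proof}

\noindent{\bf Waiting for a resolution.}
Fix $h$, $U$, and a letter $x\in T_U$ with location $X$. We cover $\cP(h,U)$ according to what precedes the next occurrence of $x$. Let $Q$ be the set of $q\in T_U$ in which $x$ does not occur and all of whose maximal events have a location meeting $X$. For $q\in Q$, every event of $q$ lies below the final event of $qx$. Put $\cS_q:=\cS(qx,U)$.

For any $u\in T_U$, the events strictly below the first occurrence of $x$ in $ux$ form a trace $q$ with
\begin{equation}\label{eq.first}
q\in Q,\qquad q\leq u,\qquad qx\leq ux.
\end{equation}
Applying this to the join of a simplex shows that the $\cS_q$ cover $\cP(h,U)$. Enumerate $Q$ as $q_0=\epsilon,q_1,\dots$ in order of nondecreasing length.

\begin{lemma}\label{lem.shell}
Let $q=q_i$ with $i\geq1$, and let $y_1,\dots,y_r$ be its maximal events, with locations $Y_1,\dots,Y_r$. For nonempty $J\subseteq\{1,\dots,r\}$, let $q^J$ be $q$ without the events $y_j$ for $j\in J$, and put
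\[
U_J:=U\setminus\Bigl(X\cup\bigcup_{j\in J}Y_j\Bigr),\qquad \cN_J:=\cS(q^J,U_J).
\]
Then $\cN_J=\bigcap_{j\in J}\cN_{\{j\}}$, and $\cS_q\cap\bigcup_{i'<i}\cS_{q_{i'}}=\bigcup_{j=1}^r\cN_{\{j\}}$.
\end{lemma}
\begin{proof}
The first equality follows from this claim: $\cN_J$ consists of the simplices of $\cS_q$ whose join contains no $y_j$ with $j\in J$.

Let a simplex have join $u\leq q^Jz$ with $z\in T_{U_J}$. The trace $z$ commutes with $x$ and with the letters of the $y_j$ for $j\in J$. So $q^Jz$ is the prefix of $qxz$ obtained by deleting these events. Hence the simplex is in $\cS_q$ and $u$ contains no $y_j$ with $j\in J$.

Conversely, let $u$ be the join of a simplex of $\cS_q$, containing no $y_j$ with $j\in J$. We work inside a common upper bound of $u$ and $qx$, and write $\hat x$ for the final event of $qx$. Then $u\vee q^J=q^Jz$, where $z$ consists of the events of $u$ outside $q$. Let $e$ be one of them and let $j\in J$. As $e$ is not in $q$, it is not strictly below $y_j$ or $\hat x$. As $y_j$ is not in $u$ and $y_j<\hat x$, it is not equal to or above $y_j$ or $\hat x$ either. So its location meets neither $Y_j$ nor $X$. Hence $z\in T_{U_J}$, which proves the claim.

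For the second equality, first take a simplex of $\cN_{\{j\}}$, with upper bound $q^{\{j\}}z$ where $z\in T_{U_{\{j\}}}$. It is in $\cS_q$ by the claim. By \eqref{eq.first} there is $q'\in Q$ with $q'\leq q^{\{j\}}$ and $q'x\leq q^{\{j\}}x$. The trace $q^{\{j\}}zx=q^{\{j\}}xz$ bounds both the simplex and $q'x$. So the simplex is in $\cS_{q'}$, and $q'$ is shorter than $q$.

Now take a simplex of $\cS_q\cap\cS_{q'}$ with join $u$, where $q'=q_{i'}$ and $i'<i$. Suppose that $u$ contains all the $y_j$, so that $q\leq u$. In a common upper bound of $u$ and $q'x$, the events strictly below the first occurrence of $x$ are those of $q'$. Each $y_j$ is comparable with that occurrence, and must be strictly below it because $x$ does not occur in $q$. Hence $q\leq q'$. As $q'$ is not longer than $q$, we get $q=q'$, a contradiction. So $u$ omits some $y_j$, and the simplex is in $\cN_{\{j\}}$ by the claim.
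\end{proof}

\begin{proposition}\label{prop.conn}
Let $m\geq0$, $h\in T_A$ and $|U|\geq n-t+(2k-1)m$. Then $\cP(h,U)$ is $(m-1)$-connected.
\end{proposition}
\begin{proof}
We first note a consequence of termination. Extend $h$ by an infinite sequence of letters from $T_U$ in which each of these letters recurs. Give the agents that never occur an input from $\sigma$. We obtain a $t$-admissible run whose set of live agents is $U$. So all sufficiently long prefixes are decided.

The proof is by induction on $m$, for all $h$ and $U$. For $m=0$ we have just seen that $\cP(h,U)$ is nonempty. Let $m\geq1$ and fix $U$. Call $h$ \emph{good} if $\cP(h,U)$ is $(m-1)$-connected. Decided traces are good, for then $\cP(h,U)$ is a cone with apex $\epsilon$. We claim that for every $h$ and every letter $x\in T_U$:
\begin{equation}\label{eq.good}
\text{if $hqx$ is good for all $q\in T_U$, then $h$ is good.}
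\end{equation}

By the hypothesis of \eqref{eq.good} and Lemma~\ref{lem.star}, each $\cS_q$ is $(m-1)$-connected. Let $q=q_i$ with $i\geq1$, and use the notation of Lemma~\ref{lem.shell}. Every $Y_j$ meets $X$, so
\[
|U\setminus U_J|\leq k+(k-1)|J|\leq(2k-1)|J|.
\]
If $|J|\leq m$, then $\cN_J$ is $(m-1-|J|)$-connected by Lemma~\ref{lem.star} and the induction hypothesis. If $|J|>m$, this holds by convention. By Lemmas~\ref{lem.shell} and~\ref{lem.glue}, the intersection of $\cS_{q_i}$ with $\bigcup_{i'<i}\cS_{q_{i'}}$ is therefore $(m-2)$-connected. Induction on $i$, using Lemma~\ref{lem.glue} for two subcomplexes, shows that each $\bigcup_{i'\leq i}\cS_{q_{i'}}$ is $(m-1)$-connected. The image of a sphere in $|\cP(h,U)|$ lies in a finite subcomplex, and so in one of these unions. This proves \eqref{eq.good}.

Suppose now that some $h_0$ is not good. Let $x_1,x_2,\dots$ list each letter from $T_U$ infinitely often. By \eqref{eq.good} we can successively choose $u_i\in T_U$ such that $h_i:=h_{i-1}u_ix_i$ is not good. Then no $h_i$ is decided, which contradicts the first paragraph of the proof.
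\end{proof}

\begin{theorem}[Necessity]\label{thm.nec}
Let $n>t$ and $s=\lfloor t/(2k-1)\rfloor$. If $(\cI,\cO,\Delta)$ is solvable with $t$ crashes, then there is a continuous map $|\skel^s\cI|\to|\cO|$ carried by $\Delta$.
\end{theorem}
\begin{proof}
Write $\cP_\sigma$ for the complex $\cP(\epsilon,A)$ formed with the values in $\sigma$, and $\cP$ for the union of these complexes. If $\tau\subseteq\sigma$, then $\cP_\tau\subseteq\cP_\sigma$. By Proposition~\ref{prop.conn}, each $\cP_\sigma$ is $(s-1)$-connected. So we can define a continuous $\gamma:|\skel^s\cI|\to|\cP|$ with $\gamma(|\sigma|)\subseteq|\cP_\sigma|$, by choosing it on the vertices and extending it from the boundary of each simplex to its interior.

For each decided trace $u$, let $d(u)$ be the decision of the least agent who occurs in $u$ and has decided. Take a simplex of $\cP_\sigma$, with join $z$, and give the agents not occurring in $z$ inputs from $\sigma$. For each of its vertices $u$, the value $d(u)$ has been decided in $z$. These values therefore form a simplex of $\Delta(\sigma)$. So $d$ is a simplicial map from $\cP$ to $\cO$ that sends $\cP_\sigma$ into $\Delta(\sigma)$, and $d\circ\gamma$ is as required.
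\end{proof}

\section{Protocols}\label{sec.pos}

The main work in this section is a consensus protocol for $2k-2$ crashes. Arbitrary tasks then follow by running several copies of it.

\medskip\noindent{\bf Conventions.}
We describe protocols operationally. Each agent keeps a record, which includes the messages she holds. At a resolution the members pool their messages and then go once through the actions enabled at that point, in a fixed order, performing those that are still enabled. Only finitely many actions will be enabled at any time. Records are thus functions of local states. To \emph{broadcast} is to create a message. In an admissible run we have three properties:
\begin{itemize}
\item a message held by a live agent reaches all live agents, because $k\geq2$;
\item an action that stays enabled for a live agent, or for a group of live agents, is performed;
\item crashing agents perform finitely many actions.
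\end{itemize}

In a \emph{consensus object}, each agent may \emph{propose} one value, at an arbitrary time. Later instructions to propose are void. Proposals and outputs are broadcast, and an agent who receives a proposal before making one repeats it. We require that in every run, admissible or not, all outputs are equal and have been proposed before. The object \emph{terminates} in a run if, provided that some live agent proposes, all live agents learn an output. It is \emph{$t$-resilient} if it terminates in all $t$-admissible runs. An object for a set $C\subseteq A$ can serve as a subroutine. It then keeps separate records and ignores the resolutions not contained in $C$, and its output is broadcast to all of $A$.

Our first lemma gives consensus on the promise that somebody in a given set will crash. The rounds in its proof are those of leader-based consensus \cite{MR}, which go back to \cite{BenOr}.

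\begin{lemma}\label{lem.promise}
Let $n>2t\geq2$ and $\emptyset\neq X\subseteq A$. Suppose that for each $x\in X$ there is a $(t-1)$-resilient consensus object for $A\setminus\{x\}$. Then there is a consensus object for $A$ that terminates in all $t$-admissible runs in which some member of $X$ crashes.
\end{lemma}
\begin{proof}
Once she has proposed, a member of $X$ broadcasts a new heartbeat at each of her resolutions. An agent \emph{suspects} the member of $X$ from whom she holds the fewest heartbeats, with ties broken by a fixed order. Take copies $\obj_{x,j}$, for $j\in\mathbb N$, of the object for $A\setminus\{x\}$. Each agent starts with her proposal as her \emph{estimate} and performs rounds $j=0,1,\dots$ as follows.
\begin{enumerate}
\item She proposes her estimate to $\obj_{x,j}$ for every $x\in X$ other than herself. She waits until she knows the output of $\obj_{x,j}$ for the $x$ she currently suspects, and makes that her estimate.
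\item She broadcasts this estimate and waits for those of $n-t$ agents in round $j$. If they all equal $v$, she broadcasts the reply $v$, and otherwise the reply $\bot$.
\item She waits for the replies of $n-t$ agents in round $j$. If one of them is a value $v\neq\bot$, she makes $v$ her estimate. If all of them are $v$, she also outputs $v$.
\end{enumerate}
Any two sets of $n-t$ agents intersect, so a round has at most one reply other than $\bot$. For the same reason, if $v$ is output in round $j$, then everyone who completes that round has estimate $v$. All later estimates and outputs are then $v$. Every estimate has been proposed, so this is a consensus object.

Consider a $t$-admissible run in which a member of $X$ crashes and a live agent proposes. Then all live agents propose. Live members of $X$ send infinitely many heartbeats. Crashing members send finitely many, each of which reaches all live agents or none. So from some time on all live agents suspect the same crashing agent $x$. The run restricted to $A\setminus\{x\}$ is $(t-1)$-admissible, so each $\obj_{x,j}$ terminates. By induction on $j$, all live agents complete every round $j$. Take a round that nobody starts until the suspicions have stabilized and the crashing agents have had their last resolution. In that round all live agents leave step 1 with the same estimate, and they output it.
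\end{proof}

\noindent{\bf Consensus.}
If no member of a group $X$ crashes, then $X$ will resolve, and can take the decision in that one step. If a member crashes, Lemma~\ref{lem.promise} applies. The difficulty is to make these two ways of deciding agree, since the members of $X$ may decide and then all crash. We let the decision depend only on \emph{votes}, each cast by a member of $X$ in a resolution with outside witnesses. The witnesses can stop further votes by promises, somewhat as in Paxos \cite{Lam}, and surviving members of $X$ can have these promises revoked.

\begin{proposition}\label{prop.cons}
If $n>2t$ and $t\leq2k-2$, there is a $t$-resilient consensus object for $n$ agents.
\end{proposition}
\begin{proof}
The proof is by induction on $t$, for all $n$. If $t=0$, a fixed agent outputs her proposal. Let $t\geq1$. Put $p:=\min(k,t)$ and $r:=t+1-p$, so that $1\leq r\leq k-1$. Fix a group $X$ of $p$ agents, the \emph{insiders}. The others are \emph{outsiders}. A \emph{quorum} is a set of $n-t$ outsiders, and a \emph{witness set} is a set of $r$ outsiders. An insider and a witness set together form a group. Moreover:
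\begin{itemize}
\item[(Q1)] Every quorum meets every witness set, as $(n-t)+r>n-p$.
\item[(Q2)] In a $t$-admissible run some witness set consists of live agents, as $n-p-t\geq r$.
\end{itemize}

An \emph{attempt} is a pair $\alpha=(P,i)$ with $P\subsetneq X$ and $i\in\mathbb N$. By the induction hypothesis, Lemma~\ref{lem.promise} applies to $X$. Take a copy $\obj_*$ of the object it provides, and a copy $\obj_\alpha$ for each attempt. Every agent passes her proposal on to $\obj_*$. We write $v_*$ for its output, if there is one. An attempt $\alpha$ is \emph{aborted} if $\obj_\alpha$ outputs $\mathsf{abort}$. Votes are pairs $(0,v)$ or $(1,v_*)$. For a set $V$ of votes, $\val(V)$ is $v_*$ if $V$ is empty or contains $(1,v_*)$. Otherwise it is the least $v$, in a fixed order, with $(0,v)\in V$. The rules are as follows.

\begin{description}
\item[Vote.] At a resolution $\{b\}\cup Z$, where $b$ is an insider who has proposed and $Z$ is a witness set, $b$ casts a vote unless she is barred. The vote is $(1,v_*)$ if she knows $v_*$, and otherwise $(0,v)$ for her proposal $v$. It is recorded by $b$ and by all of $Z$. She is \emph{barred} if she has performed Finish, or if for some attempt $(P,i)$ that she does not know to be aborted, either $b\in P$ and she has sealed it, or $b\notin P$ and a member of $Z$ has joined it.
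\item[Finish.] Once only, at a resolution of $X$ at which some insider has voted or knows $v_*$, the insiders output $\val(V)$, where $V$ is the set of votes cast so far.
\item[Join.] An outsider who knows $v_*$ joins each attempt $(P,0)$. She joins $(P,i+1)$ when she moreover knows that $(P,i)$ is aborted and holds reports for $(P,i)$ from a quorum. She joins an attempt at most once. On joining she broadcasts a \emph{report} for it, containing $v_*$ and the votes she has recorded.
\item[Seal.] Let $\alpha=(P,i)$ with $P\neq\emptyset$. Once only, at a resolution of $P$ at which reports for $\alpha$ from a quorum are held, the members of $P$ \emph{seal} $\alpha$. They form a \emph{certificate}, consisting of these reports and of the votes they have cast, and propose it to $\obj_\alpha$. If $P=\emptyset$, any agent holding such reports proposes them to $\obj_\alpha$ as a certificate.
\item[Abort.] An insider $b\notin P$ who holds a report for $(P,i)$ proposes $\mathsf{abort}$ to $\obj_{(P,i)}$.
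\item[Output.] An agent who casts the vote $(1,v_*)$ outputs $v_*$. An agent who learns that some $\obj_\alpha$ has output a certificate outputs $\val(V)$, where $V$ is the set of votes listed in it.
\end{description}
Whenever one of these outputs is $v_*$, the agents concerned know $v_*$. Every output has been proposed.

\emph{Agreement.} Let $V_\infty$ be the set of all votes cast in the run. We show that every output is $\val(V_\infty)$. This is clear for an agent who casts $(1,v_*)$. It holds for Finish because no vote is cast afterwards. Finally, let $\obj_{(P,i)}$ output a certificate. Then $(P,i)$ is never aborted. Consider any vote, cast by $b$ with witness set $Z$. If $b\in P$, she cast it before sealing, so the certificate lists it. If $b\notin P$, then by (Q1) the certificate contains the report of some $z\in Z$. As $b$ was not barred, $z$ joined after the vote, so her report lists it. The certificate therefore lists exactly $V_\infty$.

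\emph{Termination.} Take a $t$-admissible run in which a live agent proposes, so that all live agents do. Suppose that no live agent learns an output. By (Q2), fix a witness set $Z$ of live agents.

Assume first that all insiders are live. Then Finish is never enabled. So no insider votes and no live agent learns $v_*$. Hence no live agent joins an attempt, holds a report, or seals an attempt. But then an insider $b$ is never barred at $\{b\}\cup Z$, and she eventually votes. This is a contradiction.

So some insider crashes, and $\obj_*$ and all $\obj_\alpha$ terminate. All live agents learn $v_*$. As none of them learns of a certificate being output, we have:
\begin{equation}\label{eq.abort}
\text{if a live agent proposes to $\obj_\alpha$, all live agents learn that $\alpha$ is aborted.}
\end{equation}
We distinguish two cases.
\begin{itemize}
\item Some quorum consists of live agents. Let $P\subsetneq X$ be the set of live insiders. All live outsiders join $(P,0)$. If they all join $(P,i)$, then all live agents obtain reports from a quorum, and by Seal some live agent proposes to $\obj_{(P,i)}$. By \eqref{eq.abort}, the attempt is aborted and all live outsiders join $(P,i+1)$. So $(P,i)$ is aborted for every $i$. For each $i$, the first proposal of $\mathsf{abort}$ is made by an insider outside $P$. But these agents crash, and perform only finitely many actions.
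\item Every quorum contains a crashing agent. As at least $n-t$ agents are live, there is a live insider $b$. Crashing agents make finitely many reports, so only finitely many attempts obtain reports from a quorum. Hence only finitely many attempts are ever joined or sealed. If $b$ seals $\alpha$, she proposes to $\obj_\alpha$, then or earlier. If a member of $Z$ joins $\alpha=(P,i)$ and $b\notin P$, then $b$ receives the report, and again proposes to $\obj_\alpha$. By \eqref{eq.abort}, she learns that all these attempts are aborted. She never performs Finish. So from some time on she knows $v_*$ and is not barred at $\{b\}\cup Z$. She then casts $(1,v_*)$ and outputs.
\end{itemize}
Both cases are contradictory.
\end{proof}

\noindent{\bf Arbitrary tasks.}
As in \cite[Chapter 5]{HKR}, we first solve set agreement and then converge within the resulting simplex. The convergence is by averaging, as in approximate agreement \cite{DLPSW}.

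\begin{theorem}[Sufficiency]\label{thm.suf}
Let $n>2t$ and $s=\lfloor t/(2k-1)\rfloor$. If there is a continuous map $f:|\skel^s\cI|\to|\cO|$ carried by $\Delta$, then $(\cI,\cO,\Delta)$ is solvable with $t$ crashes.
\end{theorem}
\begin{proof}
Put $t_0:=t-(2k-1)s$ and $t_i:=2k-2$ for $1\leq i\leq s$. Then all $t_i\leq 2k-2$, and
\[
\sum_{i=0}^s(t_i+1)=t+1,\qquad\sum_{i=0}^s(2t_i+1)=2t+1-s\leq n.
\]
Choose disjoint \emph{committees} $C_0,\dots,C_s$ with $|C_i|=2t_i+1$. The members of $C_i$ propose their inputs to a $t_i$-resilient consensus object for $C_i$, given by Proposition~\ref{prop.cons}. In a $t$-admissible run some $C_i$ has at most $t_i$ crashes, so all live agents learn an output. Each agent adopts the first output she learns. The set $\sigma$ of all outputs consists of at most $s+1$ inputs, so $\sigma\in\skel^s\cI$.

We represent points by barycentric coordinates and use the maximum norm. Each agent starts at the vertex she adopted and performs $N$ rounds. In a round she broadcasts her point, waits for the points of $n-t$ agents in that round, and moves to their average. All points remain in $|\sigma|$. Any two such averages have a term in common, so each round multiplies the diameter of the set of points by at most $\theta:=1-1/(n-t)$.

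Let $\cO$ have $\nu$ vertices. By uniform continuity we can fix $N$ in advance so that points at distance at most $\theta^N$ have images under $f$ at distance less than $1/\nu$. An agent with final point $z$ decides a vertex with the largest coordinate in $f(z)$. That coordinate is at least $1/\nu$. So if $z_0$ is any one final point, every decided vertex has a positive coordinate in $f(z_0)\in|\Delta(\sigma)|$. The decided values thus form a simplex of $\Delta(\sigma)\subseteq\Delta(w(A))$.
\end{proof}

This completes the proof of Theorem~\ref{thm.main}.

\section{Networks and weaker scheduling}\label{sec.var}

We have assumed that all groups can resolve, and that all groups of live agents keep doing so. We now relax each assumption.

\medskip\noindent{\bf Networks.}
A \emph{network} is a graph on $A$. Its groups are its vertices and its edges, and runs and solvability are defined with these groups only.

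\begin{theorem}\label{thm.net}
On a network with $n>t$ agents, consensus is solvable with $t$ crashes if, and only if, $t\leq2$, $n>2t$, and the network remains connected after deleting any set of at most $t$ vertices.
\end{theorem}
\begin{proof}
A protocol for the network is also one for the complete graph, by ignoring the other calls. So the first two conditions are necessary by Corollary~\ref{cor.agree}. Suppose that deleting a set $F$ of at most $t$ vertices leaves two nonempty parts $L_0,L_1$ without edges between them. Take an admissible run in which $F$ never occurs and all other agents are live, with input $i$ on $L_i$. The agents in $L_i$ cannot distinguish this from all inputs being $i$, so they decide $i$. Hence the third condition is necessary.

For the converse we follow Proposition~\ref{prop.cons} with $k=2$, so that $r=1$. Messages still reach all live agents, as these induce a connected graph. Deleting a vertex leaves a network that satisfies the conditions for $t-1$. We choose for $X$ a vertex if $t=1$ and an edge if $t=2$. Then Finish and Seal only use groups of the network, and the proof of agreement is unchanged.

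The proof of termination uses a recurring group $\{b\}\cup Z$ in two places, where we now need an edge from a live insider to a live outsider. In both places there is a live insider, and any live insider will do. By (Q2) there is also a live outsider. Since the live agents induce a connected graph, such an edge exists.
\end{proof}

\noindent{\bf Weaker scheduling.}
Call a set of agents \emph{recurrent} in a run if all groups within it occur infinitely often. A protocol solves a task \emph{under weak scheduling} if in every run the decided values are allowed by the task, and all members of every recurrent set of at least $n-t$ agents decide. The remaining agents may now stay active forever while some of their groups never resolve. With enough agents this makes no difference.

\begin{theorem}\label{thm.weak}
Let $k\geq2$, $s=\lfloor t/(2k-1)\rfloor$, $n>2t$ and $n\geq(k^2+1)(s+1)$. Then the characterization of Theorem~\ref{thm.main} also holds under weak scheduling.
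\end{theorem}
\begin{proof}
Necessity follows from Theorem~\ref{thm.nec}, as the live agents of an admissible run form a recurrent set. For sufficiency we use the proof of Theorem~\ref{thm.suf}, with a recurrent set in the role of the live agents and with $s+1$ committees of size $k^2+1$. A set of at least $n-t$ agents omits at most $2k-2$ members of some committee. It therefore suffices to prove the following for a committee $C$. For every nonempty family $\cL$ of subsets of $C$, each omitting at most $2k-2$ agents, there is a protocol for $C$ that outputs at most one value per run, this value is an input, and all members of every recurrent $L\in\cL$ output it.

We use induction on $|\cL|$. If $\cL=\{L\}$, an agent outputs the input of a fixed member of $L$ on learning it. Otherwise take distinct $L_0,L_1\in\cL$. Each has at least $k^2-2k+3\geq2k-1$ members, and they share at least $(k-2)^2+1$. So there are $k$-sets $B_0\subseteq L_0$ and $B_1\subseteq L_1$ with exactly one common agent. Arrange $k^2$ members of $C$ in $k$ \emph{rows} of size $k$, such that $B_0$ is a row and $B_1$ is a \emph{transversal}, that is, has one agent in each row.

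A set containing neither a transversal nor a row omits a whole row and an agent in each other row, so at least $2k-1$ agents. We can therefore partition $\cL$ into $\cL_0\ni L_0$, whose members contain a row, and $\cL_1\ni L_1$, whose members contain a transversal. Run the protocols for $\cL_0$ and $\cL_1$, with outputs $v_0$ and $v_1$.

A \emph{$0$-claim} is a resolution of a row whose members know $v_0$, and a \emph{$1$-claim} is a resolution of a transversal whose members know $v_1$. Order the resolutions of the run like the events of a trace, and call a claim \emph{minimal} if no claim lies strictly below it. Every row meets every transversal, so all minimal claims are of the same kind $i$. The members of any claim find a minimal claim in their local states, and output $v_i$; so does everyone who hears of this. If $L\in\cL_j$ is recurrent, its members learn $v_j$, some group within $L$ makes a claim, and all of $L$ outputs.
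\end{proof}

\section{Conclusion and further research}\label{sec.further}

When a majority of the agents survives, we have characterized the colourless tasks that are solvable by fairly scheduled asynchronous resolutions of at most $k$ agents. The observation of Example~\ref{ex.race} turns out to be exact: each dimension of the topological obstruction costs the adversary $2k-1$ crashes. Several questions remain. (i) For $n\leq2t$ our necessary condition still holds, but it is not sufficient, because the agents can be partitioned. We have settled this range for consensus only. What is the answer for set agreement? (ii) How many agents are needed under weak scheduling? We do not know whether a number quadratic in $k$ is necessary. (iii) What is the power of resolution for tasks that are not colourless, such as renaming? (iv) Our protocols are functions of what the agents know, but we have not shown that their decisions are definable by formulas of the logic of \cite{BDL}. Which tasks can be solved with definable decisions?

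\end{document}
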